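# A Short Proof of Hardness for Capacitated k-Center with Vertex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar (FSTTCS 2016) proved that, for every ε > 0, the capacitated k-center problem with vertex weights has no polynomial-time $n^{1-\epsilon}$-approximation unless P = NP. Here n is the number of vertices, and the result holds even for uniform constant capacities. We give a simpler proof. The vertices of our instance are explicit vectors, and the weight of a vector is the reciprocal of its smallest nonzero coordinate. A vertex can then be assigned cheaply only to a center whose support contains its own, and a count modulo 3 recovers an exact cover from any cheap solution. The proof uses capacity 3 and extends to every fixed uniform capacity L ≥ 3. It also gives Kumar's $n^{1-1/p-\epsilon}$ hardness for the p-norm objective, for p > 1.

**1998 ACM Subject Classification** F.2 Analysis of Algorithms and Problem Complexity

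**Keywords and phrases** approximation hardness, capacitated k-center, vertex weights, exact cover

## 1 Introduction

Many location problems ask where to place a limited number of centers so that every client has one nearby. In the k-center problem, the clients are the n vertices of a metric space, k of them become centers, and the largest distance from a client to its center is minimized. Gonzalez [7] and Hochbaum and Shmoys [8] gave 2-approximation algorithms, and no smaller constant is achievable unless P = NP [9].

In the *capacitated* version, each center can serve only a prescribed number of clients. Constant factor approximations are due to Khuller and Sussmann [10] for uniform capacities, and to Cygan *et al.* [5] and An *et al.* [1] for arbitrary capacities.

In the version with *vertex weights*, also called priority k-center [3], each client's distance is multiplied by its weight. Without capacities, a factor of 2 is still achievable [12, 13].

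Kumar [11] showed that the two features together make the problem far harder. He gave an n-approximation algorithm and proved that a factor of $n^{1-\epsilon}$ is impossible unless P = NP. His is the only earlier proof of this lower bound that we know of.

### Our results and techniques

We give a short proof of Kumar's lower bound, with all capacities equal to 3 (Theorem 4). The only outside result it uses is the NP-completeness of Exact Cover by 3-Sets.

Kumar's reduction builds a graph whose gadgets have integral and fractional levels of three different sizes. The edge lengths and weights come from a recurrence. The analysis rests on three separate claims about shortest paths into and out of the gadgets, and it uses four lemmas to extract an exact cover from a cheap solution.

We take the vertices to be vectors with one coordinate for each element of the universe, and we use a single rule:

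> The weight of a vector is the reciprocal of its smallest nonzero coordinate.

Moving a vector so that one of its nonzero coordinates becomes zero then costs at least 1. This observation (Lemma 2) replaces all three shortest-path claims, and it does not depend on the shape of the gadgets. A single divisibility argument (Lemma 3) then produces the exact cover. No graph, recurrence or bound on the number of centers in a gadget is needed.

The outline of the reduction is inherited. Starting from exact cover and leaving no spare capacity goes back to Cygan *et al.* [5]. From Kumar [11] we keep the idea of giving each set three arms, whose scale changes by a factor of 1 + 1/w per step and which can be served in two ways. Representing sets by vectors is common in hardness proofs for clustering [2, 4], and counting modulo the size of a part is a standard device for partition problems. Our contribution is the weight rule, the explicit vectors that go with it, and the resulting analysis.

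## 2 Problem statement

An instance of the capacitated k-center problem with vertex weights (CkCW) consists of a set V of n vertices, a metric d on V, weights $W: V\to\mathbb{R}_{\ge 0}$, capacities $L: V\to\mathbb{Z}_{\ge 0}$ and an integer k. A solution chooses a set S ⊆ V of k *centers* and a map $h: V\to S$ that assigns at most L(y) vertices to each center y. Assigning x to y costs $W(x)\,d(x,y)$. The cost of a solution, which is to be minimized, is

$$\max_{x\in V} W(x)\,d(x,h(x)).$$

## 3 Hardness of approximation

An instance of Exact Cover by 3-Sets (EC3S) is a family $\mathcal F$ of m three-element subsets of a universe $\mathcal U$. The question is whether some subfamily of $\mathcal F$ partitions $\mathcal U$. This problem is NP-complete [6, problem SP2]. We may assume that 3 divides $|\mathcal U|$ and that every element lies in some set, since otherwise the answer is no. In particular, $|\mathcal U|\le 3m$.

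Let w ≥ 2 be an integer, to be chosen later, and put

$$\lambda=\frac{w}{w+1},\qquad t=w\lceil\log_2 w\rceil .$$

Then $1-\lambda=\lambda/w$. Since $(1+1/w)^w\ge 2$, we also have $\lambda^t\le 1/w$.

We construct a CkCW instance $\mathcal I$ whose vertices are the following distinct vectors in $[0,1]^{\mathcal U}$.

- For each $a\in\mathcal U$, the unit vector $e_a$.
- For each $A\in\mathcal F$ and each $a\in A$, writing $A=\{a,b,c\}$, the *arm* of A at a, which consists of
$$v_i=e_a+\lambda^i(e_b+e_c),\qquad i=1,\dots,3t.$$

The metric and the weights are

$$d(x,y)=\max_{u\in\mathcal U}|x_u-y_u|,\qquad W(x)=\frac{1}{\min\{x_u : x_u>0\}}.$$

Thus $W(e_a)=1$ and $W(v_i)=\lambda^{-i}$. There are $n=|\mathcal U|+9tm$ vertices. We give every vertex capacity 3 and set $k=n/3$.

▶ **Lemma 1.** *If $\mathcal F$ contains an exact cover, then $\mathcal I$ has a solution of cost at most 1/w.*

**Proof.** Each of the following assignments costs at most 1/w.

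1. A vertex of an arm to the next or the previous vertex of that arm. Indeed, $d(v_i,v_{i+1})=\lambda^{i}(1-\lambda)=\lambda^{i+1}/w$, and both weights are at most $\lambda^{-(i+1)}$.
2. The first vertex of an arm of A to the first vertex of another arm of A. On the coordinates in A, the three first vertices are $(1,\lambda,\lambda)$, $(\lambda,1,\lambda)$ and $(\lambda,\lambda,1)$. Their distances are $1-\lambda=\lambda/w$ and their weights are $1/\lambda$.
3. The vertex $e_a$ to the last vertex of an arm at a. The distance is $\lambda^{3t}\le 1/w$ and the weight is 1.

Let $\mathcal F'$ be an exact cover. For $A\notin\mathcal F'$, cut each arm of A into the triples

$$(v_1,v_2,v_3),\ \dots,\ (v_{3t-2},v_{3t-1},v_{3t}).$$

For $A\in\mathcal F'$, let the three first vertices form one triple. For each $a\in A$, cut the rest of the arm at a, followed by $e_a$, into the triples

$$(v_2,v_3,v_4),\ \dots,\ (v_{3t-1},v_{3t},e_a).$$

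Each $e_a$ is used exactly once, so this partitions V into k triples. Open a center at the middle vertex of each triple and assign the triple to it. Every center serves itself at cost 0, and every other assignment is of one of the three kinds above. ◀

For the converse, write $\operatorname{supp}(x)=\{u\in\mathcal U: x_u>0\}$. The vertex $e_a$ has support $\{a\}$, and the 9t vertices on the arms of A have support A.

▶ **Lemma 2.** *If $W(x)\,d(x,y)<1$, then $\operatorname{supp}(x)\subseteq\operatorname{supp}(y)$.*

**Proof.** If $x_u>0$ and $y_u=0$, then $d(x,y)\ge x_u\ge 1/W(x)$. ◀

▶ **Lemma 3.** *If $\mathcal I$ has a solution of cost less than 1, then $\mathcal F$ contains an exact cover.*

**Proof.** Since n = 3k, every center serves exactly three vertices. By Lemma 2, a center at $e_a$ could serve only $e_a$. Hence the support of every center is a set in $\mathcal F$.

For $A\in\mathcal F$, let A′ be the set of elements a such that $e_a$ is served by a center with support A. The sets A′ are disjoint and cover $\mathcal U$. By Lemma 2, $A'\subseteq A$, and every arm vertex is served by a center with the same support. So the centers with support A serve exactly $9t+|A'|$ vertices in total. This number is divisible by 3, so A′ is either empty or equal to A. The sets A with A′ = A form an exact cover. ◀

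▶ **Theorem 4.** *Let ε > 0. Unless P = NP, CkCW has no polynomial-time $n^{1-\epsilon}$-approximation algorithm, even when every capacity is 3.*

**Proof.** We may assume ε < 1. Let $q=\lceil 1/\epsilon\rceil$ and $w=m^q$. Then

$$n\le 12tm=O(m^{q+1}\log m).$$

Every coordinate and weight is a rational number with $O(t\log w)$ bits, so $\mathcal I$ can be built in polynomial time. Since $(q+1)(1-\epsilon)\le q-\epsilon$, we have

$$n^{1-\epsilon}=O(m^{q-\epsilon}\log m)=o(w).$$

Thus $n^{1-\epsilon}<w$ once m exceeds a constant depending on ε. Smaller EC3S instances can be solved by brute force.

Run an $n^{1-\epsilon}$-approximation algorithm on $\mathcal I$. If an exact cover exists, then by Lemma 1 the output has cost at most $n^{1-\epsilon}/w<1$. If none exists, then by Lemma 3 the output has cost at least 1. The algorithm therefore decides EC3S. ◀

▶ **Remark.** Appendix A extends the theorem to every fixed uniform capacity L ≥ 3. The theorem also holds for soft capacities, where several centers may share a vertex, because Lemma 3 does not need the centers to be at distinct vertices.

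It also holds for Euclidean distances, with the dimension part of the input. Passing to the Euclidean norm decreases no distance, so Lemmas 2 and 3 remain true. Each pair of vectors considered in Lemma 1 differs in only two coordinates, so the bound there becomes $\sqrt2/w$. This suffices because $n^{1-\epsilon}=o(w)$.

### Generalizing to other cost functions

Fix p > 1 and replace the objective by

$$\Big(\sum_{x\in V}\big(W(x)\,d(x,h(x))\big)^p\Big)^{1/p}.$$

If an exact cover exists, the solution of Lemma 1 has value at most $n^{1/p}/w$. An $n^{1-1/p-\epsilon}$-approximation then has value at most $n^{1-\epsilon}/w<1$. If no exact cover exists, Lemma 3 shows that every solution has value at least 1. So, unless P = NP, no polynomial-time algorithm achieves the factor $n^{1-1/p-\epsilon}$ for any ε > 0. This recovers the corresponding result of [11].

## 4 Conclusion and open problems

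Choosing each weight as the reciprocal of the smallest nonzero coordinate turns a bound on cost into a containment of supports. With this choice, the $n^{1-\epsilon}$ hardness of CkCW follows from three distance computations and one count modulo 3.

The argument leaves two questions from [11] untouched. It gives no gap for p = 1, the k-median objective, and it does not close the gap between $n^{1-\epsilon}$ and the upper bound of n.

## A Hardness for other uniform capacities

▶ **Theorem 5.** *Theorem 4 remains true with 3 replaced by any fixed integer L > 3.*

**Proof.** Exact cover by sets of size L is NP-hard, by padding. Given an EC3S instance, add $|\mathcal U|/3$ disjoint blocks of L − 3 new elements each, and replace each set A by the sets $A\cup B$, one for each block B. An exact cover of the new instance restricts to one of the old instance. Conversely, an exact cover of the old instance has $|\mathcal U|/3$ sets, and each can be given its own block.

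Let $(\mathcal F,\mathcal U)$ now denote the padded instance, with $m=|\mathcal F|$. Repeat the construction of Section 3 with the arms

$$v_i=e_a+\lambda^i\sum_{b\in A\setminus\{a\}}e_b,\qquad i=1,\dots,Lt.$$

There are $n=|\mathcal U|+L^2tm$ vertices, a multiple of L. Set every capacity to L and $k=n/L$.

Lemma 2 is unchanged. In Lemma 3, every center now serves exactly L vertices, so L divides $L^2t+|A'|$. Again A′ is either empty or equal to A, so a solution of cost less than 1 yields an exact cover.

Given an exact cover, form groups as in Lemma 1, with size L in place of 3. In a group of first vertices, open any member as the center. In every other group, open the arm vertex $v_j$ of largest index. Assignments of the second and third kinds still cost at most 1/w. Any other assignment sends some $v_i$ to $v_j$ with $0\le j-i<L$, at cost

$$1-\lambda^{j-i}\le L(1-\lambda)\le L/w.$$

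So the optimum is at most L/w if an exact cover exists, and at least 1 otherwise. With w chosen as in Theorem 4, we still have $n=O(tm)$ and $n^{1-\epsilon}=o(w)$. An $n^{1-\epsilon}$-approximation algorithm therefore distinguishes the two cases for all large m. ◀
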